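# A DIRECT PROOF OF DIFFERENTIAL PRIVACY FOR THE AGGREGATE LOGISTIC CLASSIFIER WITH EUCLIDEAN LAPLACE NOISE

Claude

*Autonomous unpublished manuscript*

## FIELD OF THE RESULT

This note concerns private learning from several databases, and in particular the proof that a noisy average of locally trained logistic regression classifiers is differentially private.

## BACKGROUND OF THE RESULT

Suppose that several hospitals want a common classifier but cannot pool their records. Each can train its own classifier, and the average can be published with noise added. The noise has to conceal the effect of any one patient, and the smallest hospital is the natural worst case.

U.S. Patent 8,375,030 B2, *Differentially Private Aggregate Classifier for Multiple Databases* (the "source"), asserts that one noise vector, scaled to the smallest database, protects all the databases. This is its main theorem, numbered Theorem 2. The result is due to Pathak, Rane and Raj (*Multiparty differential privacy via aggregation of locally trained classifiers*, NIPS, pages 1876–1884, 2010). Jayaraman, Wang, Evans and Gu (*Distributed learning without distress*, NeurIPS, 2018) observed that averaging gains a further factor equal to the number of parties.

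These proofs end with the comparison of densities introduced by Dwork, McSherry, Nissim and Smith (*Calibrating noise to sensitivity in private data analysis*, TCC, 2006). The work lies in bounding how far one entry can move a classifier. Several routes to that bound are known.

1. The source quotes Chaudhuri and Monteleoni (*Privacy-preserving logistic regression*, NIPS, 2008), who combine a perturbation lemma for minimizers with a Hessian bound.
2. Chaudhuri, Monteleoni and Sarwate (*Differentially private empirical risk minimization*, JMLR 12, 2011) derive the perturbation lemma from strong convexity and a cited inequality for gradients of strongly convex functions.
3. Bousquet and Elisseeff (*Stability and generalization*, JMLR 2, 2002) compare objective values along the segment between the two minimizers. Shalev-Shwartz and Ben-David (*Understanding Machine Learning*, 2014, Chapter 13) compare values using quadratic growth at a minimizer.
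4. Rubinstein, Bartlett, Huang and Taft (*Learning in a large function space*, arXiv:0911.5708, Lemma 6) follow Schölkopf and Smola (*Learning with Kernels*, Theorem 12.4). They construct an auxiliary risk function, find its minimizer, and discard the unchanged entries by a sign inequality.

However, each route passes through an intermediate statement about minimizers of convex functions. For the theorem of the source, that step can be omitted.

## SUMMARY OF THE RESULT

A logistic classifier is a weighted sum of its own training entries, and the weight of an entry decreases as its margin grows. We subtract this identity for two adjacent databases and take one inner product. Every unchanged entry contributes a nonpositive term, so only the changed entry needs to be bounded. This proves the sensitivity bound in one equation and two observations, with no cited lemma.

As in the source, the data lie in the unit ball, and adjacent databases differ by the replacement of one entry. Laplace noise in dimension $d$ has two standard meanings, and we treat both. Let $K$ be the number of databases.

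* **Euclidean noise** is the noise of Chaudhuri and Monteleoni, on whose bounds the source relies. For it we prove the main theorem for all parameters, with $\epsilon/(2K)$ in place of $\epsilon$.
* **Coordinatewise noise** has independent Laplace coordinates. For it we prove the main theorem when $d\le 4K^2$, and show that it is false as a general statement when $d>4K^2$.

The whole proof of privacy consists of Equation (3) and Theorems 1 and 2 of Appendix A. The remaining results only mark the limits of the source's statements.

### Definitions

An "entry" is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,1\}$. Training depends only on $z=yx$, which we also call the entry. A norm without a subscript is Euclidean.

A "collection" $D=(D_1,\dots,D_K)$ consists of databases of fixed sizes $n_1,\dots,n_K\ge1$. We write $n_{(1)}=\min_j n_j$.

Two databases, or two collections, are "adjacent" if one is obtained from the other by replacing one entry.

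## DETAILED DESCRIPTION

### Differential Privacy

Let a randomized output have a positive continuous density $f(\cdot\mid D)$. Its privacy loss is

$$
\sup_{D,D'\text{ adjacent}}\ \sup_{S\in\mathbb R^d}\ \left|\log\frac{f(S\mid D)}{f(S\mid D')}\right|. \tag{1}
$$

The output is $\epsilon$-differentially private if this loss is at most $\epsilon$.

### Training on an Individual Database

Fix $\lambda>0$. The classifier of a database $z_1,\dots,z_n$ minimizes

$$
J(w)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-z_i^Tw}\bigr)+\lambda w^Tw. \tag{2}
$$

A minimizer exists because $J$ is continuous and $J(w)\ge\lambda\|w\|^2$. The gradient vanishes there, which says that

$$
2n\lambda\,w=\sum_{i=1}^n\alpha(z_i^Tw)\,z_i,
\qquad\text{where}\quad \alpha(t)=\frac1{1+e^t}. \tag{3}
$$

The privacy proof uses only that $\alpha$ is decreasing and takes values in $(0,1)$.

### The Perturbed Aggregate Classifier

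Let $\hat w_j$ be the classifier of $D_j$, and fix $\epsilon>0$. The published classifier is

$$
\hat w^s=\hat w+\eta,\qquad \hat w=\frac1K\sum_{j=1}^K\hat w_j .
$$

The noise $\eta$ is independent of the entries and has density proportional to

$$
e^{-\|\eta\|_p/\beta},\qquad \beta=\frac{2}{n_{(1)}\epsilon\lambda}.
$$

Here $p=2$ gives Euclidean noise and $p=1$ gives coordinatewise noise. Put $c_2=1$ and $c_1=\sqrt d$, so that $\|v\|_p\le c_p\|v\|$ for every $v$.

The theorem concerns the distribution of $\hat w^s$. The cryptographic protocol that computes it plays no role.

## EFFECT OF THE RESULT

The closest earlier proofs are routes 2 and 4.

The sign inequality used below is that of route 4. Applying it directly to (3) removes the auxiliary risk function, its convexity and its minimization. It also avoids the factor of two lost in that step.

Compared with route 2, the proof dispenses with strong convexity, the cited gradient inequality and the perturbation lemma. The decrease of $1/(1+e^t)$ replaces all three. Nor does it need the Hessian bound of route 1 or the comparisons of objective values in route 3.

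The simplification is a removal of steps from arguments that were already short, and it introduces no new principle. The sign inequality is the scalar form of gradient monotonicity, and a reader who takes the theory of strong convexity for granted will find route 2 similar in length. The constant in Theorem 1 is that of route 2, and the factor $1/K$ in Theorem 2 is that of Jayaraman et al.

## APPENDIX A

### Proof of Differential Privacy

**Theorem 1.** *Let $w,w'$ be classifiers of adjacent databases of size $n$, with entries in the Euclidean unit ball. Then $\|w-w'\|\le 1/(n\lambda)$.*

**Proof.** Put $h=w-w'$. Subtract the two instances of (3) and take the inner product with $h$:

$$
2n\lambda\|h\|^2=\sum_{i=1}^n\Bigl[\alpha(z_i^Tw)\,z_i^Th-\alpha(z_i'^Tw')\,z_i'^Th\Bigr].
$$

An unchanged entry contributes $(\alpha(s)-\alpha(t))(s-t)$, where $s=z_i^Tw$ and $t=z_i^Tw'$. This is nonpositive because $\alpha$ decreases. The changed entry contributes at most $2\|h\|$, because $0<\alpha<1$ and $\|z_i\|,\|z_i'\|\le1$. Hence $n\lambda\|h\|^2\le\|h\|$. ∎

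If no entry changes, the same equation gives $h=0$. So (3) has exactly one solution, and the classifier is well defined.

**Theorem 2 (main theorem).** *For entries in the Euclidean unit ball, the privacy loss of $\hat w^s$ is at most $c_p\epsilon/(2K)$. In particular, $\hat w^s$ is $\epsilon$-differentially private with Euclidean noise in every dimension, and with coordinatewise noise when $d\le4K^2$.*

**Proof.** If the changed entry belongs to $D_j$, then $\hat w-\hat w'=(\hat w_j-\hat w_j')/K$. The normalizing constants of the densities cancel, so the triangle inequality and Theorem 1 give

$$
\left|\log\frac{f(S\mid D)}{f(S\mid D')}\right|
=\frac{\bigl|\,\|S-\hat w'\|_p-\|S-\hat w\|_p\bigr|}{\beta}
\le\frac{c_p\|\hat w_j-\hat w_j'\|}{K\beta}
\le\frac{c_p\epsilon}{2K}\cdot\frac{n_{(1)}}{n_j}
\le\frac{c_p\epsilon}{2K}.\qquad∎
$$

### Limits of the Guarantee

We next show that the restriction for coordinatewise noise is necessary. Reading the source's unit ball as an $\ell_1$ ball does not rescue the statement in high dimension.

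**Theorem 3.** *Fix $K\ge1$, $\epsilon>0$ and $d\ge2$.*

*(a) For $p\in\{1,2\}$, the supremum of the privacy loss over $\lambda$ and the database sizes equals $c_p\epsilon/(2K)$. Thus coordinatewise noise fails to give $\epsilon$-differential privacy, for some $\lambda$ and sizes, whenever $d>4K^2$.*

*(b) If $d>256K^2$, this failure occurs even when all entries satisfy $\|z\|_1\le1$.*

**Proof.** Give every database $n$ entries and set $\lambda=1/(2n)$. Then $\beta=4/\epsilon$, and the left side of (3) is $w$. We change an entry of $D_1$ and call its two classifiers $w$ and $w'$. At $S=\hat w$, the logarithm in (1) equals

$$
\frac{\epsilon}{4K}\,\|w-w'\|_p. \tag{4}
$$

(a) Let $v=(1,\dots,1)/\sqrt d$, so that $\|v\|_p=c_p$, and let $u$ be a unit vector orthogonal to $v$. Fix $a,b>0$ with $a^2+b^2=1$. Let $D_1$ consist of $n-1$ copies of $u$ and the entry $z=av-bu$, which is replaced by $-av-bu$.

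With $s=u^Tw$ and $\theta=\alpha(z^Tw)$, Equation (3) reads

$$
w=su+\theta av,\qquad s=(n-1)\alpha(s)-\theta b.
$$

For any fixed $M$, the inequality $s\le M$ implies $(n-1)\alpha(M)\le M+1$. Hence $s\to\infty$ as $n\to\infty$. It follows that $z^Tw=\theta a^2-bs\to-\infty$, so $\theta\to1$.

Reflection in $v^\perp$ exchanges the two databases, so $w'=su-\theta av$. Thus (4) equals $\theta a\,c_p\epsilon/(2K)$. Let $n\to\infty$ and then $a\to1$. Theorem 2 supplies the matching upper bound.

(b) Put $m=\sqrt{d-1}\ge16K$, and let

$$
u=(1,0,\dots,0),\qquad v=\frac{(0,1,\dots,1)}m,\qquad q=\frac{u-v}{m+1}.
$$

Then $u,v$ are orthonormal, $\|v\|_1=m$ and $\|q\|_1=1$. Take $n=2N+1$. Let $D_1$ consist of $N$ copies of each of $q$ and $-q$, and the entry $u$, which is replaced by $-u$.

By symmetry $w'=-w$, so Theorem 1 gives $\|w\|\le1$. Equation (3) reads

$$
w=\alpha(u^Tw)\,u-N\tanh(q^Tw/2)\,q.
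$$

The last term has norm at most $2$, so $q^Tw\to0$ as $N\to\infty$. Since $u+v$ is orthogonal to $q$, we also have $(u+v)^Tw=\alpha(u^Tw)\ge\alpha(1)>1/4$. Therefore, for large $N$,

$$
2v^Tw=(u+v)^Tw-(m+1)\,q^Tw>\tfrac14 .
$$

As $w$ lies in the span of $u$ and $v$, this gives $\|w-w'\|_1\ge2m\,v^Tw>m/4$. So (4) exceeds $m\epsilon/(16K)\ge\epsilon$. ∎

### Analysis of Excess Error

The source also compares the aggregate with the classifier $w^*$ trained on all $n=\sum_jn_j$ entries. With the other parameters and the confidence level fixed, its Theorems 3, 4 and 5 assert, respectively,

$$
\|\hat w-w^*\|=O(n_{(1)}^{-1}),\qquad
J(\hat w^s)-J(w^*)=O(n_{(1)}^{-2}),\qquad
\tilde J(\hat w^s)-\tilde J(w^*)=O(n_{(1)}^{-2}+n^{-1}).
$$

Here $J$ is the pooled objective and $\tilde J$ is its expectation. Privacy does not depend on these bounds. We do not reprove them, because the following example contradicts all three.

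**Theorem 4.** *Let $d=1$, $K=2$, $\lambda=1$, $n_1=m$ and $n_2=m^2$, with $\epsilon$ fixed and the entries independent uniform signs. As $m\to\infty$, each of*

$$
m\,|\hat w-w^*|,\qquad m^2\bigl(J(\hat w^s)-J(w^*)\bigr),\qquad m^2\bigl(\tilde J(\hat w^s)-\tilde J(w^*)\bigr)
$$

*tends to infinity in probability.*

**Proof.** For a database of signs with mean $\bar z$, Equation (3) becomes $4w+\tanh(w/2)=\bar z$. Hence $|\bar z|/5\le|w|\le|\bar z|/4$.

By the central limit theorem, $m|\hat w_1|\to\infty$ in probability. By Chebyshev's inequality, $m\hat w_2$, $mw^*$ and $m\eta$ are bounded in probability. Thus $m|\hat w-w^*|$, $m|\hat w^s-w^*|$ and $m|\hat w^s|$ all tend to infinity in probability. This gives the first assertion.

Since $J''\ge2$, we have $J(\hat w^s)-J(w^*)\ge(\hat w^s-w^*)^2$, which gives the second.

Finally, $\tilde J(w)=w^2+\log(2\cosh(w/2))$ and $0\le\log\cosh(w/2)\le w^2/8$. So $\tilde J(\hat w^s)-\tilde J(w^*)\ge(\hat w^s)^2-\frac98(w^*)^2$, which gives the third. ∎

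## CLAIMS

For the objective (2), entries in the Euclidean unit ball, fixed database sizes and replacement of one entry, the following have been proved.

1. With Euclidean Laplace noise of scale $2/(n_{(1)}\epsilon\lambda)$, the aggregate classifier is $\epsilon/(2K)$-differentially private, and hence $\epsilon$-differentially private.
2. With coordinatewise Laplace noise of the same scale, it is $\epsilon$-differentially private for all $\lambda$ and all database sizes if and only if $d\le4K^2$.
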